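\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\thetab}{{\boldsymbol\theta}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{High-dimensional asymptotics for the Watson test\\ through a chi-square coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Watson test is the standard procedure for deciding whether a rotationally symmetric distribution on the unit sphere of~$\R^p$ has a prescribed location. Ley, Paindaveine and Verdebout showed that its standardized statistic is asymptotically normal under the null when the sample size~$n$ and the dimension~$p$ both diverge, at unrelated rates. Their proof rests on a martingale central limit theorem. We give a short elementary proof under the same assumptions. Multiplying each projected observation by an independent chi variable produces a statistic that is exactly chi-square, and one second-moment computation shows that the change is negligible. The only central limit theorem needed is the one for i.i.d.\ $\chi^2_1$ variables. The argument also gives a finite-sample bound and a necessary and sufficient condition for asymptotic normality.
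\end{abstract}

\section{Introduction}

Many multivariate tests take their critical values from a limit in which the sample size~$n$ grows and the dimension~$p$ stays fixed. Before such a test is applied to data with large~$p$, its null distribution has to be studied again. The most useful results are the \emph{universal} ones, which let $n$ and~$p$ diverge with no relation between them.

This paper concerns \emph{directional} data, that is, observations on the unit sphere~$\mathcal S^{p-1}$ of~$\R^p$, and the test of Watson \cite{Wat83} for their location. Its universal null asymptotics are due to Ley, Paindaveine and Verdebout \cite[Theorem~3.1]{LPV}. They write the numerator of the standardized statistic as a sum of martingale differences, prove that the sum of the conditional variances converges, and verify a Lindeberg condition through fourth moments. Martingale central limit theorems are also the tool in \cite{PV16} for sign tests, in \cite{PV20} for the Watson test under rotationally symmetric alternatives, and in \cite{PS} for general quadratic forms in sample means. The same is true of \cite{KM}, which treats, among other models, sums of spherically symmetric vectors with a fixed radial law; an earlier and different treatment of that model is in \cite{Gru}. Another route is the invariance principle of \cite[Corollary~2.6]{XZW}, which compares the law of a quadratic statistic with that of its Gaussian counterpart. It could replace the martingale step in \cite{LPV}, but the work then lies in proving the invariance principle.

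Our aim is to prove the theorem of \cite{LPV}, with its assumptions unchanged, without any of these tools. Under the null, the Watson statistic is a multiple of the squared norm of a weighted sum of independent uniform directions. If each direction is given an independent chi-distributed length, the sum becomes Gaussian and its squared norm is chi-square, \emph{whatever the weights}. The difference between the two statistics is a sum of orthogonal terms, so its mean square can be read off directly.

The ingredients are not new. The link between uniform and Gaussian vectors is classical; see, e.g., \cite{Sta82} for large-$p$ limits with $n$ fixed. Attaching independent lengths to uniform directions is a known way of comparing moments of their weighted sums with Gaussian moments; see \cite{KK}, \cite{BC} and the account in \cite{JTT}. A mean-square comparison of two weightings of the same directions appears in \cite[Theorem~3.3]{LPV}, where it serves, after the limit theorem has been proved, to relate the Watson and sign statistics. Our contribution is the observation that such a comparison, made with the Gaussian weighting, proves the limit theorem itself. We are not aware of an earlier proof along these lines.

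Section~\ref{prelim} recalls the model and writes the Watson statistic in terms of weights and directions. Section~\ref{main} states and proves the theorem. Section~\ref{sharp}, which that proof does not use, determines exactly when its conclusion holds. An Appendix proves two textbook facts on uniform directions.

\section{Rotational symmetry and weighted directions}
\label{prelim}

A random vector~$\Xb$ in~$\mathcal S^{p-1}$, $p\geq2$, is \emph{rotationally symmetric} about~$\thetab_0\in\mathcal S^{p-1}$ if its law is invariant under all orthogonal maps that fix~$\thetab_0$. For a sample $\Xb_1,\ldots,\Xb_n$, let $\Yb_i:=\Xb_i-(\Xb_i'\thetab_0)\thetab_0$ be the projections on~$\thetab_0^\perp$, a space that we identify with~$\R^d$, $d:=p-1$. Put $u_i:=\|\Yb_i\|=\sqrt{1-(\Xb_i'\thetab_0)^2}$. With $\bar\Xb$ the sample mean, the Watson statistic and its standardized version are
$$
W_n:=\frac{n(p-1)\bar\Xb'(\mathbf I_p-\thetab_0\thetab_0')\bar\Xb}{1-\frac1n\sum_{i=1}^n(\Xb_i'\thetab_0)^2}
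=\frac{d\,\|\sum_{i=1}^n\Yb_i\|^2}{\sum_{i=1}^n u_i^2}
\qquad\text{and}\qquad
\tilde W_n:=\frac{W_n-d}{\sqrt{2d}}.
$$
Like \cite{LPV}, we use the following standard facts (see the Appendix).

\begin{lemma}
\label{polar}
Let $\Sb$ and~$\Sb_*$ be independent and uniform on~$\mathcal S^{d-1}$.
(a) If a random $d$-vector~$\Yb$ is independent of~$\Sb$ and has an orthogonally invariant law, then $\|\Yb\|\Sb$ has the same law as~$\Yb$.
(b) $\E[(\Sb'\Sb_*)^2]=1/d$.
\end{lemma}

Suppose that the $\Xb_i$'s are i.i.d.\ and rotationally symmetric about~$\thetab_0$. The $\Yb_i$'s are then i.i.d.\ and orthogonally invariant in~$\R^d$. Since our results concern laws only, Lemma~\ref{polar}(a) lets us assume that $\Yb_i=u_i\Sb_i$, where the $\Sb_i$'s are i.i.d.\ uniform on~$\mathcal S^{d-1}$ and independent of the~$u_i$'s. Hence
\begin{equation}
\label{rep}
W_n=d\,\Big\|\sum_{i=1}^n a_i\Sb_i\Big\|^2,
\qquad\text{where}\quad
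a_i:=\frac{u_i}{(\sum_{j=1}^n u_j^2)^{1/2}}.
\end{equation}
If all the $u_i$'s vanish, $W_n$ is undefined; we then take $(a_1,\ldots,a_n):=(1,0,\ldots,0)$ in~(\ref{rep}), so that $\tilde W_n=0$. In all cases,
$$
\sum_{i=1}^n a_i^2=1
\qquad\text{and}\qquad
\delta_n:=\sum_{i=1}^n a_i^4\leq1 .
$$

\section{The high-dimensional null distribution}
\label{main}

From now on, $p=p_n$, the location~$\thetab_0$ and the law of the observations may all depend on~$n$. We display the extra index~$n$ in statements and drop it in proofs. The result to be proved is the following.

\begin{theorem}[{\cite[Theorem~3.1]{LPV}}]
\label{maintheor}
Assume that
(i) for each~$n$, the vectors $\Xb_{n1},\ldots,\Xb_{nn}$ are i.i.d.\ on~$\mathcal S^{p_n-1}$ and rotationally symmetric about~$\thetab_0$;
(ii) $p_n\to\infty$;
(iii) $\E[u_{n1}^2]>0$;
(iv) $K_n:=\E[u_{n1}^4]/(\E[u_{n1}^2])^2=o(n)$.
Then $\tilde W_n$ converges in distribution to~$\mathcal N(0,1)$ as $n\to\infty$.
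\end{theorem}

These assumptions allow atoms at~$\pm\thetab_0$, which is why a convention was needed after~(\ref{rep}). Its choice does not affect the theorem: it is used with probability at most~$\E[\delta_n]$, and this tends to zero by our first proposition.

\begin{proposition}
\label{weights}
Under (i) and (iii), $\E[\delta_n]\leq 8K_n/n$.
\end{proposition}

\begin{proof}
Let $T:=\sum_i u_i^2$ and $m:=\E[T]=n\E[u_1^2]$. We have $\delta_n\leq4\sum_i u_i^4/m^2$ if $T\geq m/2$, and $\delta_n\leq1$ otherwise. By the Chebyshev inequality and ${\rm Var}[T]\leq n\E[u_1^4]$,
\[
\E[\delta_n]\leq\frac{4n\E[u_1^4]}{m^2}+\frac{4{\rm Var}[T]}{m^2}\leq\frac{8K_n}{n}.\qedhere
\]
\end{proof}

The second proposition is the coupling.

\begin{proposition}
\label{coupling}
Under (i), there is, on an extension of the probability space, a variable $Q_n\sim\chi^2_{p_n-1}$ such that
$$
\E[(Q_n-W_n)^2]\leq 2(p_n-1)\,\E[\delta_n]+8 .
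$$
\end{proposition}

\begin{proof}
Take i.i.d.\ variables $r_1,\ldots,r_n\geq0$ with $r_i^2\sim\chi^2_d$, independent of the $u_i$'s and~$\Sb_i$'s, and put
$$
Q_n:=\Big\|\sum_{i=1}^n a_i r_i\Sb_i\Big\|^2 .
$$
By Lemma~\ref{polar}(a), the $r_i\Sb_i$'s are i.i.d.\ $\mathcal N(\mathbf 0,\mathbf I_d)$, and they are independent of the unit vector $\mathbf a:=(a_1,\ldots,a_n)$. Given~$\mathbf a$, the sum $\sum_i a_ir_i\Sb_i$ is therefore $\mathcal N(\mathbf 0,\mathbf I_d)$. Thus $Q_n\sim\chi^2_d$.

Expanding the squared norms gives
\begin{equation}
\label{diff}
Q_n-W_n=\sum_{i}a_i^2D_{ii}+2\sum_{i<j}a_ia_jD_{ij},
\qquad
D_{ij}:=(r_ir_j-d)\,\Sb_i'\Sb_j .
\end{equation}
The $D_{ij}$'s, $i\leq j$, are pairwise orthogonal in~$L^2$. Indeed, the $D_{ii}=r_i^2-d$ are independent and centered. In any other product of two distinct $D_{ij}$'s, some~$\Sb_k$ occurs exactly once, and the symmetry $\Sb_k\mapsto-\Sb_k$ shows that the product has mean zero.

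Now $\E[D_{ii}^2]={\rm Var}[\chi^2_d]=2d$. For $i<j$, the number $r_ir_j$ lies between $r_i^2$ and~$r_j^2$, so Lemma~\ref{polar}(b) gives
$$
\E[D_{ij}^2]=\frac{\E[(r_ir_j-d)^2]}{d}\leq\frac{\E[(r_i^2-d)^2]+\E[(r_j^2-d)^2]}{d}=4 .
$$
Since $\mathbf a$ is independent of the~$D_{ij}$'s and $\sum_{i<j}a_i^2a_j^2\leq1/2$, we obtain
$$
\E[(Q_n-W_n)^2\,|\,\mathbf a]\leq 2d\sum_i a_i^4+16\sum_{i<j}a_i^2a_j^2\leq 2d\,\delta_n+8 ,
$$
and it remains to take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheor}]
Let $\tilde Q_n:=(Q_n-d)/\sqrt{2d}$. The two propositions give
\begin{equation}
\label{bound}
\E[(\tilde W_n-\tilde Q_n)^2]\leq\E[\delta_n]+\frac{4}{p_n-1}\leq\frac{8K_n}{n}+\frac{4}{p_n-1},
\end{equation}
which tends to zero by (ii) and~(iv). The law of~$\tilde Q_n$ is that of a standardized sum of $p_n-1$ i.i.d.\ $\chi^2_1$ variables, so it tends to~$\mathcal N(0,1)$ by the classical central limit theorem. By the Slutsky lemma, so does the law of~$\tilde W_n$.
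\end{proof}

Proposition~\ref{weights} plays the part of the law of large numbers for the denominator in \cite[Proposition~3.1]{LPV}. The identity~(\ref{diff}) replaces the rest of that proof, namely the martingale central limit theorem and the two lemmas that check its hypotheses. The bound~(\ref{bound}) holds for every $n$ and~$p_n$, and it shows why the result is universal. The diagonal of~(\ref{diff}) costs~$\E[\delta_n]$, which involves only the weights, and the off-diagonal part costs at most $4/(p_n-1)$, which involves only the dimension.

\section{A necessary and sufficient condition}
\label{sharp}

Conditions (iii) and~(iv) were used only to make $\E[\delta_n]$ small. This weaker requirement turns out to be the exact one. We keep the convention that $\tilde W_n=0$ when all the $u_{ni}$'s vanish.

\begin{theorem}
\label{iff}
Under (i), $\tilde W_n$ converges in distribution to~$\mathcal N(0,1)$ if and only if $p_n\to\infty$ and $\E[\delta_n]\to0$.
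\end{theorem}

\begin{proof}
Sufficiency follows as above from the first inequality in~(\ref{bound}), which requires only~(i). Conversely, suppose that $\tilde W_n$ is asymptotically standard normal. Since $\tilde W_n\geq-\sqrt{d/2}$ and the normal law is not bounded below, $p_n$ has no bounded subsequence. Next, (\ref{rep}) gives $\tilde W_n=\sqrt{2d}\sum_{i<j}a_ia_j\Sb_i'\Sb_j$. The terms of this sum are orthogonal by the same sign symmetry as before, so Lemma~\ref{polar}(b) yields
$$
\E[\tilde W_n^2]=2\,\E\Big[\sum_{i<j}a_i^2a_j^2\Big]=1-\E[\delta_n].
$$
The Fatou lemma for convergence in distribution gives $\liminf_n\E[\tilde W_n^2]\geq1$. Hence $\E[\delta_n]\to0$.
\end{proof}

As $\max_i a_{ni}^4\leq\delta_n\leq\max_i a_{ni}^2\leq1$, the condition $\E[\delta_n]\to0$ means that the largest weight tends to zero in probability. This is the negligibility condition familiar from univariate self-normalized sums; see, e.g., \cite{GGM}. It is strictly weaker than~(iv). For instance, let $u_{n1}$ equal~$1$ with probability~$n^{-2}$ and $1/n$ otherwise. Then $\E[u_{n1}^4]\geq n^{-2}$ and $\E[u_{n1}^2]\leq2n^{-2}$, so that $K_n\geq n^2/4$. Yet all the weights are equal with probability at least $1-1/n$, whence $\E[\delta_n]\leq2/n$.

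\appendix
\section*{Appendix: proof of Lemma~\ref{polar}}

(a) Let $\Ob$ be Haar distributed on the orthogonal group of~$\R^d$ and independent of~$\Yb$. Conditioning on~$\Ob$ shows that $\Ob\Yb$ has the law of~$\Yb$. For every fixed $\mathbf y\in\R^d$, including $\mathbf y=\mathbf 0$, the vector $\Ob\mathbf y$ has the law of~$\|\mathbf y\|\Sb$. Conditioning on~$\Yb$ thus shows that $\Ob\Yb$ also has the law of~$\|\Yb\|\Sb$.

(b) By invariance, $\E[(\Sb'\mathbf v)^2]$ is the same for all unit vectors~$\mathbf v$. Its sum over an orthonormal basis is $\E[\|\Sb\|^2]=1$, so it equals~$1/d$. Conditioning on~$\Sb_*$ gives the claim.\qed

\begin{thebibliography}{99}

\bibitem{BC}
\textsc{Baernstein, A., II} \& \textsc{Culverhouse, R.~C.} (2002).
Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions.
\textit{Studia Math.} \textbf{152}, 231--248.

\bibitem{GGM}
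\textsc{Gin\'e, E.}, \textsc{G\"otze, F.} \& \textsc{Mason, D.~M.} (1997).
When is the Student $t$-statistic asymptotically standard normal?
\textit{Ann. Probab.} \textbf{25}, 1514--1531.

\bibitem{Gru}
\textsc{Grundmann, W.} (2014).
Limit theorems for radial random walks on Euclidean spaces of high dimensions.
\textit{J. Aust. Math. Soc.} \textbf{97}, 212--236.

\bibitem{JTT}
\textsc{Jakimiuk, J.}, \textsc{Tang, C.} \& \textsc{Tkocz, T.} (2025).
Khinchin inequalities for uniforms on spheres with a deficit.
arXiv:2506.22040.

\bibitem{KM}
\textsc{Kabluchko, Z.} \& \textsc{Marynych, A.} (2022).
Random walks in the high-dimensional limit I: the Wiener spiral.
arXiv:2211.08538.

\bibitem{KK}
\textsc{K\"onig, H.} \& \textsc{Kwapie\'n, S.} (2001).
Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors.
\textit{Positivity} \textbf{5}, 115--152.

\bibitem{LPV}
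\textsc{Ley, C.}, \textsc{Paindaveine, D.} \& \textsc{Verdebout, T.} (2015).
High-dimensional tests for spherical location and spiked covariance.
\textit{J. Multivariate Anal.} \textbf{139}, 79--91.
Statements are numbered here as in arXiv:1402.2823 (February 2014).

\bibitem{PV16}
\textsc{Paindaveine, D.} \& \textsc{Verdebout, T.} (2016).
On high-dimensional sign tests.
\textit{Bernoulli} \textbf{22}, 1745--1769. arXiv:1311.3118.

\bibitem{PV20}
\textsc{Paindaveine, D.} \& \textsc{Verdebout, T.} (2020).
Detecting the direction of a signal on high-dimensional spheres: non-null and Le Cam optimality results.
\textit{Probab. Theory Related Fields} \textbf{176}, 1165--1216. arXiv:1711.02504.

\bibitem{PS}
\textsc{Peng, H.} \& \textsc{Schick, A.} (2018).
Asymptotic normality of quadratic forms with random vectors of increasing dimension.
\textit{J. Multivariate Anal.} \textbf{164}, 22--39.

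\bibitem{Sta82}
\textsc{Stam, A.~J.} (1982).
Limit theorems for uniform distributions on spheres in high-dimensional Euclidean spaces.
\textit{J. Appl. Probab.} \textbf{19}, 221--228.

\bibitem{Wat83}
\textsc{Watson, G.~S.} (1983).
\textit{Statistics on Spheres}. New York: Wiley.

\bibitem{XZW}
\textsc{Xu, M.}, \textsc{Zhang, D.} \& \textsc{Wu, W.~B.} (2014).
$L^2$ asymptotics for high-dimensional data.
arXiv:1405.7244.

\end{thebibliography}

\end{document}
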